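\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linktocpage]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\inv}{^{-1}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The width needed to learn every compact symmetry\\ with a fixed non-linearity}
\author{Claude}
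\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Architectures that learn a symmetry usually fix their non-linearities in advance and leave the group to the linear layers. We determine, up to a polynomial, how wide such networks must be in order to be universal for every compact group acting on $\R^n$. We optimize over all continuous non-linearities, all hidden representations and all depths. The answer is $2^{\Theta(n)}$. More precisely, for groups with at most $t$ connected components it is polynomially equivalent to $n+\min(t,2^n)$. The lower bound comes from a symmetry non-uniqueness that no choice of non-linearity removes. It needs both discrete and continuous symmetry: one non-linearity of width $2n+1$ serves all finite groups, and one of polynomial width serves all connected groups. If the group need only be approximated, polynomial width and one hidden layer suffice for all compact groups. For exact symmetry, no bounded depth suffices at any width.
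\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
A network for a known group can be built around that group. In a network meant to discover its group, everything hard-wired has to be compatible with every candidate. The usual solution is what Portilheiro \cite{Por22} calls the ``universally equivariant non-linearity'' design pattern. In a network
\begin{equation}\label{eq-net}
f=L_{D+1}\circ\sigma_D\circ L_D\circ\cdots\circ\sigma_1\circ L_1,
\end{equation}
the non-linearities $\sigma_k$ are chosen beforehand. One then learns the group, its actions on the hidden layers, and affine maps $L_k$ commuting with these actions.

Portilheiro proved that an ansatz cannot both be universal and identify its groups if it has a suitable \emph{symmetry non-uniqueness}, meaning that its $G$-equivariant networks are automatically equivariant under some other group. He exhibited non-uniquenesses for particular non-linearities, and left open how to avoid them. Are these failures due to a poor choice of non-linearity, or to the design pattern itself? If a good choice exists, what does it cost?

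\begin{example}\label{ex-circle}
For an integer $q\geq1$, let $T_q=\{\diag(z,z^q):|z|=1\}$ act on $\C^2$. The invariant $\re(x_1^q\bar x_2)$ distinguishes $T_q$ from the full diagonal torus. We can compute it for every $q$ with one non-linearity, complex multiplication. A hidden unit holds $x_1,x_1^2,\ldots,x_1^q$ in turn, and carries the action of $z,z^2,\ldots,z^q$. The complexity of the group is absorbed by the depth, and the width stays bounded.
\end{example}

We show that depth can always absorb the complexity of a compact group in this way, provided the width is exponential in the input dimension. Below that threshold every non-linearity fails.

\subsection{Summary of results}
Our main result is Theorem \ref{thm-main}.

\begin{informal}[informal]
There is a single non-linearity of width $2^{O(n)}$ whose layerwise equivariant networks are universal for every compact subgroup of $O(n)$. No finite collection of continuous non-linearities of width $2^{o(n)}$ has this property, at any depth. For groups with at most $t$ components, the optimal width is $(n+\min(t,2^n))^{\Theta(1)}$.
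\end{informal}

For any one compact group known in advance, a suitable non-linearity of width $2n+1$ is universal (Remark \ref{rem-known}). The exponential is therefore entirely the cost of not knowing the group. Theorem \ref{thm-second} locates this cost further.
\begin{itemize}
\item \emph{Finite groups.} One non-linearity of width $2n+1$ is universal for all finite subgroups of $O(n)$ at once.
\item \emph{Approximating the group.} If the learned groups need only converge to the true one, then polynomial width and one hidden layer suffice for all compact groups.
\item \emph{Depth.} For exact symmetry, every architecture of bounded depth already fails on Example \ref{ex-circle}.
\end{itemize}

We prove the lower bounds in Section \ref{sec-lower}. Although a non-linearity may be an arbitrary continuous map, its infinitesimal symmetries form a finite-dimensional vector space. This lets us deform an integer such as $q$ to an irrational number, at which point continuity forces extra symmetry.

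The upper bounds are proved in Section \ref{sec-upper}. The non-linearities attaining them are smooth but not practical; their role is to show that the lower bounds cannot be substantially improved. We also show that the ordinary tensor product works for all compact groups at some width depending only on $n$.

\subsection{Related work}

\subsubsection{Equivariant neural networks}
Universality theorems generally fix the group first \cite{Yar22,MFSL19,Rav20,Pac25}. Those based on tensor products \cite{Bog20,DM21} allow the hidden representations to grow with the target function.

The negative results we know of fix the type of non-linearity. The representations compatible with pointwise activations are studied in \cite{WST96,PDLS24}, and piecewise linear equivariant maps for compact groups in \cite{Aie26}. Gated non-linearities can fail to be universal \cite{FWW21}. The closest quantitative result is that pointwise networks on tensors need order linear in $n$ for the alternating group \cite{MFSL19}. Each of these obstructions concerns a single group, and disappears with a different non-linearity. Ours holds for all non-linearities. Evidence that layerwise equivariance is a natural hypothesis is given in \cite{SMBK26}.

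\subsubsection{Learning symmetries}
Architectures with learnable symmetry include those of \cite{ZKF21,Deh21}. Our framework is that of \cite{Por22}. Our deformation argument was suggested by the closing example of that paper, where perturbing the generator of a rotation destroys its invariants. Hume, Bamberger and Bronstein \cite{HBB26} catalogue ways in which particular architectures acquire unintended symmetries.

Goel et al.\ \cite{Goe26} obtain equivariance under a subgroup by giving a more symmetric model an auxiliary input with that stabilizer, and show that universality is inherited. We use this idea in Proposition \ref{prop-gate}, where the difficulty is to fit infinitely many groups into one small space. We also borrow from Maiorov and Pinkus \cite{MP99} the device of storing a countable dense family of functions in one activation.

\section{Preliminaries}

\subsection{Networks}
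A \emph{non-linearity} is a continuous map $\sigma:W\to W'$ between finite-dimensional real vector spaces. Its \emph{width} is $\max(\dim W,\dim W')$. Given a set $\Sigma$ of non-linearities, a \emph{$\Sigma$-network} of depth $D$ is a composition (\ref{eq-net}) with each $\sigma_k\in\Sigma$ and each $L_k$ affine.

\begin{definition}\label{def-layerwise}
Let $G$ act linearly on the input and output spaces. A network is \emph{layerwise $G$-equivariant} if there are a surjective homomorphism $\widehat G\to G$, and representations of $\widehat G$ on all the intermediate spaces, making each $L_k$ and each $\sigma_k$ equivariant.

We call $\Sigma$ \emph{universal} for a closed subgroup $G\le O(n)$ if the layerwise $G$-equivariant $\Sigma$-networks are dense in the continuous $G$-equivariant maps $\R^n\to\R^n$, under uniform convergence on compact sets.
\end{definition}

The extension $\widehat G$ appears because generators learned layer by layer need not satisfy the same relations in a hidden layer as on the input. Our lower bounds allow any $\widehat G$. In our constructions it is compact and acts continuously, though not always orthogonally in the standard basis. Maps between different representations $X$ and $Y$ are covered by regarding them as self-maps of $X\oplus Y$.

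The symmetries of a non-linearity form a closed matrix group
$$K_\sigma=\{(a,b)\in\GL(W)\times\GL(W'):\sigma\circ a=b\circ\sigma\},$$
whose Lie algebra we denote by $\mathfrak k_\sigma$. Recall that a continuous surjective homomorphism between closed matrix groups is surjective on Lie algebras.

\subsection{Compact groups}
The identity component of a compact Lie group $G$ is $G^0=ST$. Here $S=[G^0,G^0]$ is a product of commuting almost simple subgroups $S_i$, which $G$ permutes by conjugation, and $T$ is the identity component of the center of $G^0$. We write $T[k]=\{z\in T:z^k=1\}$. We use the following known facts.
\begin{enumerate}[label=(G\arabic*)]
\item\label{g-supp} There is a finite subgroup $F\le G$ with $G=G^0F$ \cite[Lemme 5.11]{BS64}.
\item\label{g-count} A compact Lie group has countably many conjugacy classes of closed subgroups \cite{Pal60}. By highest weight theory, $U(n)$ has finitely many classes of connected semisimple subgroups.
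\item\label{g-ext} A continuous equivariant map from a closed invariant subset of one representation to another representation extends continuously and equivariantly \cite[Theorem I.2.3]{Bre72}. By averaging, equivariant polynomial maps are dense in the continuous ones.
\item\label{g-irr} A compact connected almost simple group has at most $d$ irreducible complex representations of dimension at most $d$ \cite{GLM12}.
\item\label{g-frob} (Frobenius.) In a finite subgroup of $U(n)$, any two elements at operator-norm distance less than $1/2$ from the identity commute \cite[Chapter 14]{Isa76}.
\end{enumerate}
For $z\in U(1)^E$ and $v\in\Z^E$ we write $z^v=\prod_e z_e^{v_e}$, and we identify $\Lie U(1)^E$ with $\R^E$.

\subsection{Convergence and semialgebraic sets}
Following \cite{Por22}, we consider two convergences on the closed subgroups of $O(n)$. Under \emph{discrete} convergence a group must be found exactly. \emph{Geometric} convergence is convergence in the Hausdorff metric.

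By the Tarski--Seidenberg theorem, a set defined by real polynomial conditions and quantifiers is semialgebraic. We need one property of such sets.

\begin{lemma}\label{lem-irrational}
Let $\mathcal P\subseteq\R\times\R^k$ be semialgebraic. For all but finitely many $q\in\R$, every $(q,u)\in\mathcal P$ is a limit of points $(\alpha_j,u_j)\in\mathcal P$ with $\alpha_j$ irrational.
\end{lemma}
\begin{proof}
By Hardt's triviality theorem \cite[Theorem 9.3.2]{BCR98}, deleting finitely many points from $\R$ leaves open intervals $I$ over each of which the projection $\mathcal P\to\R$ is homeomorphic to a product projection $I\times Y\to I$. Vary the first coordinate in $I\times Y$ and keep the second fixed.
\end{proof}

\section{The width tradeoff}
For $1\le t\le\infty$, let $N(n,t)$ be the least $N$ for which some finite set of non-linearities of width at most $N$ is universal for every closed subgroup of $O(n)$ with at most $t$ components.

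\begin{theorem}\label{thm-main}
There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and $1\le t\le\infty$,
$$\big(n+\min(t,2^n)\big)^{c_1}\le N(n,t)\le\big(n+\min(t,2^n)\big)^{c_2}.$$
The upper bound is attained by a single smooth non-linearity. In particular, $N(n,\infty)=2^{\Theta(n)}$ and $N(n,1)=n^{\Theta(1)}$.
\end{theorem}

\begin{theorem}\label{thm-second}
Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Some smooth non-linearity of width $2n+1$ is universal, at depth one, for every finite subgroup of $O(n)$.
\item Some smooth non-linearity of width $n^{O(1)}$ has the following property. For every closed $G\le O(n)$ and continuous $G$-equivariant $f:\R^n\to\R^n$, there are closed subgroups $G_k\le G$ and layerwise $G_k$-equivariant networks $f_k$ of depth one, such that $G_k\to G$ geometrically and $f_k\to f$ uniformly on compact sets.
\item If $n\ge5$, no finite set of non-linearities is universal at bounded depth for all circle subgroups of $O(n)$.
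\end{enumerate}
\end{theorem}

To read these statements in the language of \cite[Section 3]{Por22}, let $R$ be the set of all equivariant pairs $(f,G)$, and let the ansatz $A$ consist of the pairs realized by layerwise equivariant networks. The best possible outcome is $\overline A=R$. Then every function can be learned together with its symmetry, and any two groups that a continuous function can tell apart are told apart by a learnable one. Our theorems say that the design pattern can achieve this. It takes exponential width and unbounded depth under discrete convergence, but only polynomial width and depth one under geometric convergence.

\section{Symmetry non-uniqueness for arbitrary non-linearities}\label{sec-lower}

\subsection{Bounded depth}
We first present the deformation argument in its simplest setting, that of Example \ref{ex-circle}.

\begin{proposition}\label{prop-depth}
Fix a finite set $\Sigma$ and a bound on the depth. For all but finitely many $q$, every layerwise $T_q$-equivariant $\Sigma$-network from $\C^2$ to the trivial representation $\R$ is invariant under $U(1)^2$.
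\end{proposition}
\begin{proof}
There are finitely many choices of $\sigma_1,\ldots,\sigma_D$, so we may fix one. Write $L_k'$ for the linear part of $L_k$. Let $\mathcal P$ be the set of $(\alpha,L_1,\ldots,L_{D+1})$ for which there exist $(A_k,B_k)\in\mathfrak k_{\sigma_k}$ satisfying
$$A_k\circ L_k=L_k'\circ B_{k-1}\qquad(1\le k\le D+1),$$
where $B_0=\diag(i,i\alpha)$ and $A_{D+1}=0$. This set is semialgebraic.

At any point of $\mathcal P$, exponentiating shows that the network is invariant under $e^{sB_0}$ for all $s\in\R$. If $\alpha$ is irrational, these matrices are dense in $U(1)^2$, so the network is $U(1)^2$-invariant.

Now take a layerwise $T_q$-equivariant network. The tuples in $T_q\times\prod_kK_{\sigma_k}$ that intertwine all the $L_k$ form a closed group mapping onto $T_q$. Lifting the generator of $T_q$ to its Lie algebra gives $(q,L_1,\ldots,L_{D+1})\in\mathcal P$. By Lemma \ref{lem-irrational}, outside a fixed finite set of $q$ the network is a pointwise limit of $U(1)^2$-invariant functions.
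\end{proof}

Such networks cannot approximate $\re(x_1^q\bar x_2)$. Writing $\R^n=\C^2\oplus\R^{n-4}$ and placing the output in the last coordinate proves Theorem \ref{thm-second}(iii).

\subsection{Unbounded depth}
Depth helps in Example \ref{ex-circle} because arbitrarily high powers of a phase fit in a small representation. We now construct groups for which they do not.

Fix $m\ge5$, and let $V\cong\R^{32m}$ consist of the families of complex $2\times2$ matrices
$$x=(x^c_{i,a}),\qquad c\in\{1,2\},\quad i\in\Z/m,\quad a\in\Z/2.$$
One may picture two necklaces of $m$ beads, with two parallel links between consecutive beads. As in lattice gauge theory, $S=SU(2)^{2m}$ acts at the beads. The torus $Z=U(1)^{2m}\times U(1)^{2m}$ acts on the links, and together they act by
$$x^c_{i,a}\mapsto z^c_{i,a}\,s^c_i\,x^c_{i,a}\,(s^c_{i+1})\inv.$$
The $i$-th generator of $F=(\Z/2)^m$ swaps $x^c_{i,0}$ with $x^c_{i,1}$ for both values of $c$. Define
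$$Z_q=\{(z,z^q):z\in U(1)^{2m}\},\qquad G_q=(S\times Z_q)\rtimes F,\qquad H=(S\times Z)\rtimes F.$$
These groups act orthogonally and have $2^m$ components, and $H=G_qZ$.

For $a\in(\Z/2)^m$ put $\tau^c_a(x)=\tr(x^c_{1,a_1}\cdots x^c_{m,a_m})$. Then
$$h_q(x)=\re\sum_{a}\tau^1_a(x)^q\;\overline{\tau^2_a(x)}$$
is $G_q$-invariant. One can compute it by following all $2^m$ loops separately. One can instead multiply $m$ transfer matrices, but their size grows with $q$.

Let $o\in V$ be given by $o^c_{i,0}=\diag(1,0)$ and $o^c_{i,1}=0$, and let $M=Ho$. Let $o'\in M$ be obtained by negating $o^2_{1,0}$. Note that $h_q(o)=1$ and $h_q(o')=-1$.

\begin{theorem}\label{thm-necklace}
Let $\Sigma$ be a finite set of non-linearities, each with output dimension less than $2^m$. For all but finitely many $q$, every layerwise $G_q$-equivariant $\Sigma$-network $V\to\R$, of any depth, is constant on $M$. In particular, it differs from $h_q$ by at least $1$ at $o$ or at $o'$.
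\end{theorem}

Thus $G_q\mapsto H$ is a symmetry non-uniqueness for data on $M$. The proof confines every neuron to one space of functions. Let $\mathcal E$ be the sum of all $H$-invariant subspaces of $C(M,\R)$ of dimension less than $2^m$.

\begin{lemma}\label{lem-finite}
The space $\mathcal E$ is finite-dimensional and contains the restrictions of all affine functions. Its $G_q$-invariant elements are constant.
\end{lemma}
\begin{proof}
The space $V$ is a sum of $H$-invariant subspaces of dimension $16<2^m$, which gives the claim about affine functions.

Let $Y$ be an irreducible constituent of $\mathcal E\otimes\C$, so that $\dim Y<2^m$. By Frobenius reciprocity, $Y$ has finite multiplicity and contains a non-zero vector fixed by the stabilizer of $o$. This stabilizer contains the circle factors of $Z$ with coordinates $z^c_{i,1}$. For each $c$ and $i$, it also contains the circle
$$s^c_i=\diag(\zeta,\zeta\inv),\qquad z^c_{i,0}=\zeta\inv,\qquad z^c_{i-1,0}=\zeta,$$
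with all other coordinates trivial. These circles commute with $Z$, so they all fix some non-zero $Z$-weight vector in $Y$. Call its weight $v$. Then $v^c_{i,1}=0$, and $v^c_{i,0}-v^c_{i-1,0}$ is a weight on $Y$ of a copy of $SU(2)$. Hence
\begin{equation}\label{eq-step}
|v^c_{i,0}-v^c_{i-1,0}|<2^m.
\end{equation}
The $F$-orbit of $v$ consists of weights of $Y$, so it has fewer than $2^m$ elements. Therefore $v^1_{i,0}=v^2_{i,0}=0$ for some $i$. By (\ref{eq-step}), all entries of $v$ are at most $m2^m$ in absolute value.

So $Y$ contains an irreducible representation of $S\times Z$ of bounded dimension and bounded $Z$-weight. There are finitely many of these. Since $S\times Z$ has finite index in $H$, there are finitely many possible $Y$, and $\dim\mathcal E<\infty$.

Finally, suppose $Y$ has a non-zero $G_q$-fixed vector. Then the normal subgroup $S$ acts trivially on $Y$, so the differences in (\ref{eq-step}) vanish and $v=0$. The normal subgroup $Z$ thus acts trivially too. Since $H=G_qZ$, the representation $Y$ is trivial.
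\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-necklace}]
Fix $\sigma:W\to W'$ in $\Sigma$, and put $N=\dim W'<2^m$. We regard $\mathcal E\otimes W$ as a finite-dimensional space of maps $M\to W$. Each $X\in\Lie Z$ acts on it linearly, by $Xu=\frac{d}{ds}\big|_{s=0}u\circ e^{sX}$. For real $\alpha$ let $\mathfrak z_\alpha=\{(\theta,\alpha\theta):\theta\in\R^{2m}\}\subseteq\Lie Z$, and define
$$\mathcal P_\sigma=\{(\alpha,u)\in\R\times(\mathcal E\otimes W):\ \forall X\in\mathfrak z_\alpha\ \ \exists(A,B)\in\mathfrak k_\sigma,\ \ Xu=Au\}.$$
This set is semialgebraic. We discard the finitely many $q$ that Lemma \ref{lem-irrational} excludes for some $\sigma\in\Sigma$. These do not depend on the network or its depth.

For $u\in\mathcal E\otimes W$, let $\mathcal F(u)\subseteq C(M,\R)$ be the span of the coordinates of all the maps $\sigma\circ u\circ z$ with $z\in Z$. We claim that
\begin{equation}\label{eq-rank}
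\dim\mathcal F(u)\le N\quad\text{whenever }(q,u)\in\mathcal P_\sigma.
\end{equation}
First take $(\alpha,u)\in\mathcal P_\sigma$ with $\alpha$ irrational. From $Xu=Au$ we get $u\circ e^{X}=e^{A}\circ u$, and hence $\sigma\circ u\circ e^{X}=e^{B}\circ\sigma\circ u$. So the span of the $N$ coordinates of $\sigma\circ u$ is invariant under $\exp\mathfrak z_\alpha$. This subgroup is dense in $Z$, and finite-dimensional subspaces are closed. The span is therefore $Z$-invariant, and $\dim\mathcal F(u)\le N$. Now the condition $\dim\mathcal F(u)\le N$ says that all $(N+1)\times(N+1)$ determinants formed from values of the spanning functions vanish. Since $\sigma$ is continuous, this is a closed condition on $u$. Lemma \ref{lem-irrational} gives (\ref{eq-rank}).

Consider a layerwise $G_q$-equivariant network. We show by induction that all its activations, restricted to $M$, have coordinates in $\mathcal E$. This holds for the input by Lemma \ref{lem-finite}, and affine maps preserve it. Suppose that $u\in\mathcal E\otimes W$ is the input to an occurrence of $\sigma$. For every $g\in G_q$ there is $(a,b)\in K_\sigma$ with
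\begin{equation}\label{eq-lift}
u\circ g=a\circ u,\qquad\text{and so}\qquad\sigma\circ u\circ g=b\circ\sigma\circ u.
\end{equation}
Thus the closed group $\{(g,a,b)\in Z_q\times K_\sigma:u\circ g=a\circ u\}$ maps onto $Z_q$. Passing to Lie algebras gives $(q,u)\in\mathcal P_\sigma$, so $\dim\mathcal F(u)<2^m$. The space $\mathcal F(u)$ is $Z$-invariant by definition. It is $G_q$-invariant by (\ref{eq-lift}), since $G_q$ normalizes $Z$. It is therefore $H$-invariant, and so contained in $\mathcal E$. This completes the induction.

The output, restricted to $M$, is a $G_q$-invariant element of $\mathcal E$. It is constant by Lemma \ref{lem-finite}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-main}]
A network of width less than $n$ is affine or has its image in a hyperplane. The trivial group therefore gives $N(n,t)\ge n$. Let $m=\min(\lfloor\log_2t\rfloor,\lfloor(n-1)/32\rfloor)$. If $m<5$, then $\min(t,2^n)$ is bounded and we are done. Otherwise, let $G_q$ act on $\R^n=V\oplus\R^{n-32m}$, and place $h_q$ in the last output coordinate. Theorem \ref{thm-necklace} gives $N(n,t)\ge2^m\ge\min(t,2^n)^{1/64}$.
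\end{proof}

\begin{remark}
The induction uses only (\ref{eq-lift}). It therefore allows skip connections, and any number of parallel copies of the non-linearities, as long as each copy is equivariant by itself. Moreover, the discarded values of $q$ depend only on the Lie algebras $\mathfrak k_\sigma$. The non-linearities may thus contain arbitrary learnable components, provided each stays equivariant under one of finitely many closed groups through which the hidden actions factor.
\end{remark}

\section{Universal non-linearities}\label{sec-upper}
We construct the non-linearities in three steps. The first handles finite groups. The second handles all groups whose central torus is described by numbers with few digits. The third uses depth to reduce the general case to the second.

\subsection{Finite groups}
It is easy to store countably many functions in one non-linearity and select among them with a bias. We also need the symmetries of each stored function to be symmetries of the whole non-linearity. Klein's ping-pong argument lets us arrange this without the groups interfering.

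\begin{lemma}\label{lem-storage}
Let $k\ge2$, let $C\le O(k)$ be compact, and let $F_1,F_2,\ldots\le O(k)$ be finite groups normalizing $C$. Let $\varphi_i:\R^k\to\R^k$ be smooth maps commuting with $C$ and with $F_i$. Then there are representations $\rho_i$ of $F_i$ on $\R^{k+1}$, with fixed vectors $p_i$, and a smooth self-map $\sigma$ of $\R^k\oplus\R^{k+1}$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\sigma$ commutes with $c\oplus1$ for all $c\in C$, and with $g\oplus\rho_i(g)$ for all $i$ and $g\in F_i$,
\item $\sigma(u,p_i)=(\varphi_i(u),0)$ for all $u$ and $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbb H\subseteq\R^{k+1}$ be the hyperboloid model of hyperbolic $k$-space, whose isometries are linear. Choose pairwise disjoint open half-spaces $B_1,B_2,\ldots$ of $\mathbb H$, with complements $D_i$.

Let $F_i$ act on $\mathbb H$ by fixing a point and acting as given on its tangent space. Some direction has trivial stabilizer, and a narrow cone around it is disjoint from its other $F_i$-images. This cone contains a closed half-space at distance greater than $1$ from the fixed point. Conjugate the action by an isometry taking that half-space to $D_i$. We obtain an action $\rho_i$, with fixed point $p_i$, such that $gD_i\subseteq B_i$ for all $g\ne1$ in $F_i$. The closed unit ball $O_i$ about $p_i$ misses $gD_i$ for every $g\in F_i$. In particular $O_i\subseteq B_i$.

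The free product $\Gamma$ of the $F_i$ acts on $\R^k$, and on $\R^{k+1}$ through the $\rho_i$. Consider a non-empty reduced word $\gamma=g_1\cdots g_l$, with $g_s\in F_{i_s}$ and $i_l\ne j$. Since $B_i\subseteq D_{i'}$ for $i\ne i'$, induction gives $\gamma O_j\subseteq g_1D_{i_1}$. The latter set lies in $B_{i_1}\setminus O_{i_1}$, so it misses every $O_i$. Hence the balls $\gamma O_i$, indexed by $i$ and $\gamma\in\Gamma/F_i$, are pairwise disjoint. Having equal radii, they form a locally finite family.

Choose smooth $F_i$-invariant functions $\beta_i$ on $\R^{k+1}$, supported in $\{sp:\frac12\le s\le2,\ p\in O_i\}$, with $\beta_i(p_i)=1$. Put
$$\sigma(u,p)=\Big(\sum_i\sum_{\gamma\in\Gamma/F_i}\beta_i(\gamma\inv p)\;\gamma\varphi_i(\gamma\inv u),\ 0\Big).$$
Each term depends only on the coset of $\gamma$. The supports in $p$ are disjoint and locally finite, which gives smoothness and (ii). Reindexing shows that $\sigma$ commutes with $\Gamma$. It commutes with $C$ because $\Gamma$ normalizes $C$ on $\R^k$.
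\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-second}(i)]
Take $k=n$ and $C=1$. By \ref{g-count} and \ref{g-ext}, we may let $(F_i,\varphi_i)$ run through all finite subgroups up to conjugacy, each paired with every member of a countable dense family of equivariant polynomial maps. Then $\varphi_i$ is the composition of $x\mapsto(x,p_i)$, the map $\sigma$, and a projection. All three are $F_i$-equivariant. A conjugation of the group is absorbed into the affine maps.
\end{proof}

\begin{remark}\label{rem-known}
Taking instead $C=G$ and all $F_i$ trivial gives a universal non-linearity of width $2n+1$ for any one closed subgroup $G\le O(n)$.
\end{remark}

\subsection{Groups of bounded height}
From now on we work with closed subgroups $G\le U(V)$ of a complex inner product space $V$, viewed as a real space when it carries a network. This covers $G\le O(n)$: take $V=\C^n$, extend the target by $x\mapsto f(\re x)$, and take the real part of the output.

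\begin{definition}
A \emph{grading} for $G$ is an orthogonal decomposition $V=\bigoplus_{e\in E}V_e$ into non-zero subspaces permuted by $G$, such that each $V_e$ is a multiple of an irreducible representation of $S$, and $T$ acts on each $V_e$ by scalars. Thus $T\le Z=U(1)^E$.

We say $G$ has \emph{height at most $b$} if, for some grading, the orthogonal projection of $\R^E$ onto $\Lie T$ has entries with a common denominator less than $2^b$.
\end{definition}

The isotypic components of $G^0$ always give a grading. If a subspace of $\R^E$ or its orthogonal complement is spanned by integer vectors of norm at most $K$, where $K\geq 1$, then the projection onto it has
\begin{equation}\label{eq-gram}
\text{a common denominator at most }K^{2|E|},
\end{equation}
namely the Gram determinant of a basis chosen from those vectors.

\begin{proposition}\label{prop-gate}
For all integers $d,b\ge1$ there is a smooth non-linearity of width $(d+b)^{O(1)}$ which is universal, at depth one, for every closed $G\le U(V)$ of height at most $b$ with $\dim V\le d$.
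\end{proposition}
\begin{proof}
We build one connected group $C$ from which every possible $G^0$ is obtained by identifying and deleting factors. Lemma \ref{lem-storage} then supplies the other components.

\emph{The group $C$.} Let $\Lambda=\{\pm2^l:0\le l<b\}$. Given $G$, a grading, and $e\in E$, let $I(e)$ index the almost simple factors acting non-trivially on $V_e$. The \emph{cell} at $e$ is the group
$$C_e=\prod_{i\in I(e)}S_i\times U(1)^{E\times\Lambda}$$
with its action on $V_e$, where the circle indexed by $(e',\lambda)$ acts by the scalar $\zeta^\lambda$.

Only $d^{O(1)}$ cells occur up to isomorphism. Indeed, a cell is determined by $|E|\le d$, a multiplicity at most $d$, and a list of almost simple groups with non-trivial irreducible representations whose dimensions have product at most $d$. A group with such a representation in dimension $a$ has rank less than $a$, so there are $O(a^2)$ such groups. By \ref{g-irr}, there are at most $a^\kappa$ choices of group and representation, for an absolute constant $\kappa$. Finally, there are at most $d^2$ sequences of integers $a\ge2$ with product at most $d$, by induction using $\sum_{a\ge2}a^{-2}<3/4$.

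Take $d$ copies of each cell. Let $C$ be the product of their groups, acting on the sum $V'$ of their spaces. To each circle or almost simple factor $a$ of $C$, attach a faithful unitary representation $R_a$ as follows. For a circle, take $\C$. For an almost simple group, take the span of the matrix coefficients of its irreducible representations of dimension at most $d$, under left translation. This has dimension at most $d^3$, and is faithful because the group embeds in $U(d)$. An isomorphism between almost simple factors induces a unitary map between these spaces, compatibly with composition. With $R=\bigoplus_aR_a$, the group $C$ acts orthogonally on
$$\R^k=V'\oplus\End(R)\oplus R,\qquad k=(d+b)^{O(1)}.$$

\emph{Selecting $G^0$.} Fix $G$ of height at most $b$, and a grading witnessing this. Identify its cells with distinct cells of $C$, which we call \emph{used}. Then $V\subseteq V'$. The factors in used cells are indexed by pairs $(e,i)$ and triples $(e,e',\lambda)$.

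Let $B$ be the projection onto $\Lie T$ multiplied by its least common denominator. It is an integer matrix with $|B_{ee'}|<2^b$, and it commutes with the permutation action of $G$ on $E$. Call the circle $(e,e',\lambda)$ \emph{active} if $\lambda$ has the sign of $B_{ee'}$ and $|\lambda|$ occurs in the binary expansion of $|B_{ee'}|$. Call two factors \emph{linked} if they are almost simple with the same $i$, or active circles with the same $e'$.

Define $\pi=(\pi_1,\pi_2)\in\End(R)\oplus R$ as follows. The matrix $\pi_1$ has an identity block for each linked pair, and is zero elsewhere. The vector $\pi_2$ equals $1$ at the inactive circles of used cells, and is zero elsewhere. An element of $C$ fixes $\pi$ exactly when its linked coordinates agree and its inactive circle coordinates are trivial. It then acts on $V_e$ as
$$\prod_is_i\cdot\prod_{e'}\zeta_{e'}^{B_{ee'}},$$
where $s_i\in S_i$ and $\zeta_{e'}\in U(1)$ are arbitrary and independent of $e$. The columns of $B$ span $\Lie T$, so the stabilizer $C_\pi$ induces exactly $G^0$ on $V$.

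\emph{Selecting $G$.} Write $G=G^0F$ as in \ref{g-supp}. Let $g\in F$ send the factor $(e,i)$ to $(ge,gi)$ by conjugation, send the circle $(e,e',\lambda)$ to $(ge,ge',\lambda)$, and fix the unused cells. This induces an action on $R$. Let $F$ also act as given on $V$, and trivially on the rest of $V'$. We obtain an orthogonal action of $C\rtimes F$ on $\R^k$ which preserves $V$. Since $B$ is $F$-invariant, $F$ fixes $\pi$. The stabilizer of $\pi$ is thus $\widehat G=C_\pi\rtimes F$, and it induces $G$ on $V$.

If $f:V\to V$ is continuous and $G$-equivariant, the rule
$$(cx,c\pi)\mapsto(cf(x),0),\qquad c\in C\rtimes F,\ x\in V,$$
is therefore well defined. It is a continuous $C\rtimes F$-equivariant map on a closed invariant set. By \ref{g-ext}, there are $C\rtimes F$-equivariant polynomial maps $\varphi$ of $\R^k$ for which $\varphi(\cdot,\pi)$ approximates $(f,0)$ on compact subsets of $V$.

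By \ref{g-count}, countably many pairs $(F_i,\varphi_i)$ suffice for all $G$, up to conjugacy, and all $f$. Apply Lemma \ref{lem-storage} to them. The required network is $x\mapsto(x,\pi,p_i)$, followed by $\sigma$ and the projection onto $V$. Each of these maps is $\widehat G$-equivariant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-second}(ii)]
Write $G=STF$, and let $G_k=S\,T[k]\,F$. This is a closed subgroup, since $S$ and $T[k]$ are normal in $G$. As $T[k]\to T$ geometrically, also $G_k\to G$. The identity component of $G_k$ is $S$, so $G_k$ has height at most $1$. Since $f$ is $G_k$-equivariant, Proposition \ref{prop-gate} with $d=n$ and $b=1$ gives a network $f_k$ within $1/k$ of $f$ on the ball of radius $k$.
\end{proof}

\subsection{All compact groups}
Let $G\le U(V)$ have at most $t$ components, with $\dim V=n$. Call a number or vector \emph{small} if its size is at most $2^{p(n)}$, where $p$ is an absolute polynomial which may change from one use to the next. We compare $G$ with the larger group $H=GZ$, as in Section \ref{sec-lower}. The usual proof of Jordan's theorem provides a convenient grading.

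\begin{lemma}\label{lem-jordan}
There is a grading for which $[H:SZ]\le n!\,5^{2n^2}$.
\end{lemma}
\begin{proof}
Let $G_1$ be the centralizer of $S$ in $G$. The quotient $G/SG_1$ acts faithfully on the Dynkin diagram of $S$, so it has order at most $n!$. The identity component of $G_1$ is $T$, so $G_1=TF_1$ with $F_1$ finite. The finite groups $T[k!]F_1$ increase to a dense subgroup of $G_1$. By \ref{g-frob}, the elements $g\in G_1$ with $\|g-1\|<1/2$ therefore generate an abelian group $A$. It contains $T$ and is normal in $G$.

Representatives of distinct cosets of $A$ in $G_1$ are at distance at least $1/2$, in the unit ball of a normed space of real dimension $2n^2$. Comparing volumes gives $[G_1:A]\le5^{2n^2}$. The isotypic components of $SA$ form a grading with $A\le Z$.
\end{proof}

Fix this grading. We say a map $P:V\to V$ has \emph{weight} $v\in\Z^E$ if
$$P(szx)=z^v\,sz\,P(x)\qquad(s\in S,\ z\in Z).$$
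For a complex number $\zeta$, write $\zeta^{[k]}=\zeta^k$ if $k\ge0$, and $\zeta^{[k]}=\bar\zeta^{\,|k|}$ if $k<0$. A \emph{monomial} representation is one that permutes the coordinates and multiplies them by phases.

The next lemma says that, near any point, all but a small part of a weight can be supplied by powers of a limited number of scalar features. Its proof is in Appendix \ref{app-phases}.

\begin{lemma}\label{lem-phases}
Suppose $P$ has weight $v$ and $P(x)\ne0$. Then there are:
\begin{enumerate}[label=(\roman*)]
\item a monomial representation of $H$ on $\C^J$, with $|J|\le n\min(t,2^n)$, on which $S$ acts trivially and $Z$ acts diagonally with small weights $\lambda_j$,
\item a continuous $H$-equivariant map $w:V\to\C^J$,
\item integers $k_j$ such that $v-\sum_jk_j\lambda_j$ is small and $\prod_jw_j(x)^{[k_j]}\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-main}]
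Write $G=G^0F$, and let $\Av P=|F|\inv\sum_{g\in F}g\circ P\circ g\inv$. By \ref{g-ext}, it suffices to approximate a $G$-equivariant map $f$ that is polynomial in $x$ and $\bar x$. Decomposing under $Z$ writes $f$ as a finite sum of maps $P$, each having a weight $v$ with $z^v=1$ on $T$. Since $f=\Av f$, it is the sum of the maps $\Av P$.

\emph{Splitting off the large weight.} Fix such a $P$, a closed ball about the origin, and $\varepsilon>0$. By Lemma \ref{lem-phases} and compactness, there are finitely many functions $m_i$ of the form $\prod_jw_j^{[k_j]}$ with no common zero on the part of the ball where $\|P\|\ge\varepsilon$. Put
$$Q_i=\frac{P\,\overline{m_i}}{\eta+\sum_l|m_l|^2}.$$
For sufficiently small $\eta>0$, the sum $\sum_iQ_im_i$ is within $\varepsilon$ of $P$ on the ball. Averaging does not increase this error. We are left to approximate finite sums of maps $\Av(Qm)$, where $m=\prod_jw_j^{[k_j]}$ and $Q$ is continuous with small weight $v_0=v-\sum_jk_j\lambda_j$.

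We factor $\Av(Qm)$ into steps, each equivariant under a group of controlled height that contains the image of $G$.

\emph{Step 1: compute $w(x)$.} This map is equivariant under $H$ acting on $V\oplus\C^J$, graded by $E\sqcup J$. The central torus is the image of $Z$, and its Lie algebra is spanned by small integer vectors. By (\ref{eq-gram}), the height is polynomial in $n$ and $|J|$.

\emph{Step 2: compute $u_{ij}=w_i^{[k_j]}$ for all $i,j\in J$.} If $g$ acts by $(gw)_i=c_i(g)w_{g\inv i}$, then $u$ is equivariant for the action
$$(gu)_{ij}=c_i(g)^{k_j}u_{g\inv i,\,j}.$$
Each column of $u$ is obtained from the all-ones vector by repeated entrywise multiplication by $w$ or $\bar w$. Conjugation is real-linear. Entrywise multiplication is equivariant under the group
$$\{(a,a',aa'):a,a'\in U(1)^J\}\rtimes\operatorname{Sym}(J)$$
acting on $(\C^J)^3$. This group has height at most $2$, and it contains the image of $G$ at each multiplication.

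\emph{Step 3: recombine.} Define $\Phi_0:V\oplus\C^{J\times J}\to V$ by $\Phi_0(x,u)=Q(x)\prod_ju_{jj}$, and let $\Phi=\Av\Phi_0$. Then
$$\Phi(x,u(x))=\Av(Qm)(x).$$
Under the torus $Z\times U(1)^{J\times J}$, the map $\Phi_0$ has the small weight $v^*=(v_0,\mathbf 1_{i=j})$. Let $T^*$ be the subtorus whose Lie algebra is the orthogonal complement of the orbit $Fv^*$. Then $F$ normalizes $ST^*$, and $\Phi_0$ is $ST^*$-equivariant. Hence $\Phi$ is equivariant under the compact group $G^*=ST^*F$. By (\ref{eq-gram}), its height is polynomial in $n$ and $|J|$.

On the image of $z\in T$, the character $v^*$ takes the value $z^{v_0+\sum_jk_j\lambda_j}=z^v=1$. The image of $T$ is connected and normalized by $F$, so it lies in $T^*$. Thus $G^*$ contains the image of $G$.

\emph{Assembling the network.} Take $\sigma$ from Proposition \ref{prop-gate}, with $d$ and $b$ a sufficiently large fixed power of $n+\min(t,2^n)$. Replace it by its product with an identity map of comparable dimension, which carries along $x$, $w$, $u$ and a running sum. The resulting non-linearity depends only on $n$ and $t$.

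Each step above is approximated by one layer, equivariant under an extension of the group named in that step. Pull these extensions back to $G$, and let $\widehat G$ be their fiber product over $G$. The whole network is then layerwise $G$-equivariant. There are finitely many steps and all are continuous, so sufficiently accurate layers give any desired accuracy on the ball.
\end{proof}

\subsection{The tensor product}
If we give up control of the width, a familiar non-linearity already works, and no extension of $G$ is needed.

\begin{proposition}\label{prop-tensor}
For each $n$ there is $N$ such that $(a,b)\mapsto a\otimes b$, on $\R^N\oplus\R^N$, is universal for every closed $G\le O(n)$, with $\widehat G=G$.
\end{proposition}
\begin{proof}
Work on $V=\C^n$ with the grading of Lemma \ref{lem-jordan}, and put $r=n!\,5^{2n^2}$. By \ref{g-count} and Hilbert's finiteness theorem, there is $\beta=\beta(n)\ge1$ such that the algebra of $S$-invariant polynomials in $x,\bar x$, and the module of $S$-equivariant polynomial maps, are generated in degree at most $\beta$. We may take the generators to be $Z$-weight vectors. Every $G$-equivariant polynomial map is then a sum of terms $\Av(p_1\cdots p_lQ)$, with $p_i$ and $Q$ scalar multiples of generators. Each partial product $p_1\cdots p_j$ is an eigenvector for $SZ$. The real and imaginary parts of its $G$-translates therefore span a space of dimension at most $2r$.

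Let $N=\binom{2n+\beta}{\beta}+2r+2n$. A \emph{state} is a $G$-invariant space $\mathcal F$ of real polynomials which contains the affine functions and has dimension at most $N$. A layer holds this state through the equivariant evaluation map $V\to\mathcal F^*\subseteq\R^N$. The multiplication map from $\mathcal F\otimes\mathcal F$ onto the span $\mathcal F\cdot\mathcal F$ of products splits equivariantly. So one layer passes from $\mathcal F$ to any state contained in $\mathcal F\cdot\mathcal F$.

First reach the polynomials of degree at most $\beta$. From then on keep these, the translates of the current partial product, and the coordinates of the running sum. Multiplying by the next $p_j$ and adding a completed term are both permitted moves. The target is an equivariant linear function of the last state.
\end{proof}

\section{Future work}
Our results concern what can be represented, and say nothing about training. The most useful next step would be to attain the polynomial bounds with non-linearities that can be evaluated efficiently. A related question is whether Theorem \ref{thm-second}(i) survives, at polynomial width, when all hidden actions must preserve one inner product. Lemma \ref{lem-storage} depends on their being allowed not to.

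The obstruction in Theorem \ref{thm-necklace} rules out pointwise approximation, but it lives on a single orbit of $H$. We do not know the width needed for approximation in mean under a distribution with a density. We also do not know the best constant in the exponent of $N(n,\infty)$.

Finally, we have treated only compact groups. Non-compact groups can vary in continuous families, as lattices in $SL_2(\R)$ do, and we leave open whether any finite set of non-linearities is universal for such a family.

\appendix
\section{Proof of Lemma \ref{lem-phases}}\label{app-phases}
For $y\in V$, let $Z_y=\{z\in Z:zy\in Sy\}$ and $U_y=(\Lie Z_y)^\perp\subseteq\R^E$. Note that $U_{gy}=gU_y$ for $g\in H$, where $H$ acts on $\R^E$ by permuting $E$.

\emph{There are at most $2^n$ subspaces $U_y$.} Let $\widetilde S$ be the simply connected cover of $S$, and fix a maximal torus $\T$ of $\widetilde S\times Z$. We write its characters as pairs, using the fundamental weights as a basis in the first entry. There are at most $n$ weights of $\T$ on $V$. Each has at most $2n$ integer coordinates, all bounded in absolute value by $n$. For a set $\Delta$ of these weights, let $\T_\Delta$ be their common kernel. Its number of components divides a non-zero minor of the matrix of weights, so is small. The stabilizer of $y$ in $\T$ is $\T_\Delta$, where $\Delta$ consists of the weights in which $y$ has a non-zero component.

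Let $L_y$ be the stabilizer of $y$ in $\widetilde S\times Z$. Its projection to $Z$ is $Z_y$. Replacing $y$ by some $sy$ with $s\in S$, which leaves $U_y$ unchanged, we may assume $\T$ contains a maximal torus of $L_y$. That torus is then $\T_\Delta^0$, and it projects onto $Z_y^0$. Hence
\begin{equation}\label{eq-U}
U_y=\{\nu\in\R^E:(0,\nu)\in\operatorname{span}\Delta\}.
\end{equation}
There are at most $2^n$ sets $\Delta$. By Cramer's rule, each subspace (\ref{eq-U}) is spanned by small integer vectors.

The statement of the lemma is unchanged on replacing $x$ by $sx$. We therefore assume that $\T_\Delta$ fixes $x$ and that (\ref{eq-U}) holds for $y=x$.

\emph{The representation.} Let $\mathcal U$ be the $H$-orbit of $U_x$. Since $G^0Z$ acts trivially on $E$, we have $|\mathcal U|\le\min(t,2^n)$. Put $J=\mathcal U\times E$ and $J_x=\{U_x\}\times E$. The orthogonal projections $\Pi_U$, for $U\in\mathcal U$, differ by permutations of coordinates. By (\ref{eq-gram}) they have a small common denominator $\delta$. For $j=(U,e)$, let $\nu_j\in\Z^E$ be the $e$-th column of $\delta\Pi_U$. These vectors are small and satisfy $\nu_{gj}=g\nu_j$. Those with $j\in J_x$ span $U_x$.

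The group $H$ permutes the lines $(\det V_e)^{\otimes n!/\dim V_e}$. Choosing a unit vector in each gives a monomial representation $(g\xi)_e=\omega_e(g)\xi_{g\inv e}$, with $\omega(g)\in U(1)^E$ and $\omega(sz)=z^{n!}$. For any integer $l$, it follows that
$$(gw)_j=\omega(g)^{l\nu_j}\,w_{g\inv j}$$
is a monomial representation on $\C^J$. The group $S$ acts trivially, and $Z$ acts with weights $\lambda_j=n!\,l\,\nu_j$.

\emph{Choosing $l$ and $w$.} For $j\in J_x$, the function $\chi_j(g)=\omega(g)^{\nu_j}$ is a character of the subgroup of $H$ fixing both $x$ and $j$. Let $g$ belong to this subgroup. By Lemma \ref{lem-jordan}, a small positive power of $g$ lies in $SZ$, and so lifts to an element of $L_x$. That element lies in a conjugate of $\T$. It therefore lies in the stabilizer of $x$ in that conjugate, which is conjugate to some $\T_{\Delta'}$. A further small positive power then lies in $L_x^0$. Its $Z$-component is in $Z_x^0$, on which $z^{\nu_j}=1$.

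Every value of $\chi_j$ thus has small order. The image of $\chi_j$ is a subgroup of $U(1)$, so it is cyclic of small order. Let $l$ be the product of these orders over $j\in J_x$. There are at most $n$ factors, so $l$ and the $\lambda_j$ are small. This gives (i).

The stabilizer $H_x$ preserves $J_x$. By the choice of $l$, any of its elements that fixes an index $j\in J_x$ acts trivially on that coordinate. Summing over orbits gives an $H_x$-fixed vector $w_0\in\C^J$ with support exactly $J_x$. By \ref{g-ext}, the map $gx\mapsto gw_0$ extends to a continuous $H$-equivariant map $w:V\to\C^J$. This gives (ii).

\emph{Choosing the $k_j$.} Let $\mu$ be a weight in which $P(x)$ has a non-zero component. For $(s,z)\in\T_\Delta$ we have $P(x)=P(szx)=z^v\,sz\,P(x)$. So $(0,v)+\mu$ is trivial on $\T_\Delta$, and lies in the span of $\Delta$. The linear system
$$(0,v')+\mu=\sum_{\mu'\in\Delta}c_{\mu'}\,\mu'$$
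in the real unknowns $v'$ and $c$ is therefore solvable. It has at most $2n$ equations, with integer coefficients bounded by $n$. By Cramer's rule it has a solution with $v'$ small.

By (\ref{eq-U}) we have $v-v'\in U_x$, so $v-v'=\sum_{j\in J_x}a_j\lambda_j$ for some real $a_j$. Put $k_j=\lfloor a_j\rfloor$ for $j\in J_x$, and $k_j=0$ otherwise. Then $v-\sum_jk_j\lambda_j$ is small, and $w_j(x)\ne0$ whenever $k_j\ne0$. This gives (iii). \qed

\end{document}
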